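\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate,hyperref}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\newcommand{\uf}{\underline{f}}
\newcommand{\of}{\overline{f}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The worst case optimal value in interval absolute value linear programming: tight bounds in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best case optimal value of an absolute value linear program with interval data and $n$ variables is the maximum of $2^n$ linear programs. Hlad\'{\i}k, who proved this, left open a closed form for the worst case. We determine how large such a form has to be when it is written with polynomial inequalities in the data. Let there be $m$ constraints, let $k$ variables occur in absolute values, and fix $n\geq11$ and $1\leq k\leq n$. The smallest quantifier-free description of the condition that the worst case value is nonpositive has total degree $m^{\Theta(n2^k)}$, whereas $O(m^{n+1})$ suffices for the best case. The maximum number of connected components of the set of worst case realizations is also $m^{\Theta(n2^k)}$. The worst case value is computable in polynomial time with exponent $O(n2^k)$. Under the Exponential Time Hypothesis, and for all sufficiently large $n$, this exponent is optimal up to a constant factor, even if the data are integers bounded by $m$ and the value is known to be $0$ or $1$.
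\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Absolute value linear programming.}
An absolute value linear programming (AVLP) problem is
\begin{align}\label{avlp}
f(A,b,c,D)=\max\ c^Tx \st Ax-D|x|\leq b,
\end{align}
with $A,D\in\R^{m\times n}$, $D\geq0$, $b\in\R^m$ and $c\in\R^n$. The model goes back to Mangasarian~\cite{Man2007}, and this form of it to Hlad\'{\i}k and Hartman~\cite{HlaHar2023}. We put $f=-\infty$ for infeasible problems and $f=\infty$ for unbounded ones. The problem is NP-hard, but it becomes a linear programming (LP) problem once the signs of the variables are chosen, so it is easy when $n$ is small. We study how much of this tractability survives when the data are intervals.

\paragraph{Notation.}
Absolute values and inequalities are understood entrywise, and $e$ is the vector of ones. Bold letters denote intervals. Thus $\bm{A}=[\underline{A},\overline{A}]$ is the set of matrices between $\underline{A}$ and $\overline{A}$; its midpoint is $A_c$ and its radius is $A_\Delta$. An interval is \emph{real} if it is a single point. Unless stated otherwise, the multiplicative constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on~$n$. Constants hidden in exponents are always absolute.

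\paragraph{Interval AVLP problem.}
An interval AVLP problem is given by $\bm{A},\bm{b},\bm{c},\bm{D}$ with $\underline{D}\geq0$. Its \emph{data} are the endpoints of these intervals, and its \emph{realizations} are the problems \eqref{avlp} with entries chosen from them independently. We say that it has \emph{type $(n,k)$} if there are $n$ variables and all columns of $\overline{D}$ after the first $k$ are zero. The unrestricted problem has type $(n,n)$.

The best case optimal value $\of$ is the supremum of $f$ over all realizations, and the worst case optimal value $\uf$ is the infimum. They were introduced by Hlad\'{\i}k~\cite{Hla2025}, who proved
\begin{align}
\label{best}
\of&=\max\ c_c^Tx+c_\Delta^T|x| \st A_cx-(A_\Delta+\overline{D})|x|\leq\overline{b},\\
\label{lower}
\uf\geq\uf^L&\coloneqq\max\ c_c^Tx-c_\Delta^T|x| \st A_cx+(A_\Delta-\underline{D})|x|\leq\underline{b}.
\end{align}
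Each right-hand side is the maximum of $2^n$ LP problems. Equality $\uf=\uf^L$ holds for $k=0$ by the theorem of Rohn and Kreslov\'a~\cite{RohKre1994}, and under nondegenerate basis stability by~\cite{Hla2025}. It fails in general, and the first open problem of~\cite{Hla2025} is to characterize $\uf$ in closed form.

When dealing with $\uf$, we may fix $b=\underline{b}$ and $D=\underline{D}$. We then write $f(A,c)$, and we call $(A,c)$ a \emph{worst case realization} if $f(A,c)=\uf$.

\paragraph{Preliminaries.}
A \emph{description} of a condition on real parameters is an equivalent Boolean combination of polynomial equations and inequalities in those parameters. Its \emph{size} is the sum of the degrees of the polynomials that occur in it. If the polynomials are written out with sums and products, the size is a lower bound on the length of the formula.

We use three facts of real algebraic geometry; see~\cite{BPR2006}. Every first-order condition over the reals has a description (the Tarski--Seidenberg theorem). The number of connected components of a set is bounded by a function of the number of variables and the size of its description. Real roots of univariate rational polynomials can be isolated and compared, and signs at them evaluated, in polynomial time.

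The Exponential Time Hypothesis (ETH) says that, for some $\gamma>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\gamma N})$. It has the following consequence \cite{CygFom2017,IPZ2001}: for some $\gamma>0$, no algorithm decides in time $O(2^{\gamma N})$ whether a graph with $N$ vertices and maximum degree at most four is 3-colorable.

\paragraph{The goal: Dependence on the dimension.}
We show that the complexity of $\uf$ is governed by an exponent of order $n2^k$. For $n\geq11$ and $1\leq k\leq n$, put
\begin{align}\label{param}
q=(n+1)2^k,\qquad d=\Big\lfloor\frac{n-8}{3}\Big\rfloor,\qquad k'=\min\{k,\,3d+1\},\qquad r=d\,2^{k'-1}.
\end{align}
These symbols keep their meaning throughout. Since $n\leq3d+10\leq13d$, we have $k'\geq k-9$ and
\begin{align}\label{rbound}
r\geq2^{-14}\,n2^k.
\end{align}
For $k\leq n-9$ we have $k'=k$, and then $q/r\to6$ as $n\to\infty$. For a fixed type $(n,k)$ in this range, we prove the following.
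\begin{itemize}
\item The smallest description of $\uf\leq0$ has size between $\Omega(m^r)$ and $O(m^q)$. For $\of$ and $\uf^L$, size $O(m^{n+1})$ suffices.
\item The set of worst case realizations has $O(m^q)$ connected components, and it can consist of $\Omega(m^r)$ isolated points.
\item For integer data bounded by $m$, the value $\uf$ is computable in time $O(m^{q+O(1)})$. Under ETH, time $m^{\Omega(n2^k)}$ is necessary for all sufficiently large $n$.
\end{itemize}
The first two statements need no complexity assumption. The upper bounds (Theorem~\ref{thmUpper}) follow from standard tools. Our main contribution is the lower bounds (Theorems~\ref{thmSize}--\ref{thmEth}).

\paragraph{Related work.}
The complexity of two-stage robust problems with a fixed recourse matrix was classified by Poss et al.~\cite{PosKur2026}. Boveroux et al.~\cite{BovCar2026} proved NP-completeness for the extreme optimal values of an LP problem in which one parameter enters many matrix entries. In these works the dimension is part of the input. We are not aware of earlier lower bounds for interval AVLP in fixed dimension. Doubly exponential lower bounds under ETH are known for some integer problems, such as two-stage stochastic integer programming~\cite{JanKle2020} and high-multiplicity bin packing~\cite{JanOhn2025}.

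Our reductions pass through a variant of the $r$-SUM problem, which asks for one number from each of $r$ lists with total sum zero. P\u{a}tra\c{s}cu and Williams~\cite{PatWil2010} showed that $r$-SUM needs exponent $\Omega(r)$ under ETH. This relies on large numbers, since small ones are handled by dynamic programming. Marx's theorem on sparse constraint satisfaction~\cite{Mar2010} involves no large numbers, but it gives exponent $\Omega(r/\log r)$, which for $k=n$ would lose the factor~$n$. We avoid this loss by testing a matrix transposition with one arithmetic identity. The idea that long arithmetic can transpose a matrix is due to Harvey and van der Hoeven~\cite{HarHoe2025}. They use Fourier transforms, whereas we use Lagrange interpolation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds}

\paragraph{Best case optimal value.}
We first measure formulas such as \eqref{best} and \eqref{lower}.

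\begin{proposition}\label{propLp}
Fix $n'$. Consider a maximization problem whose objective and $O(m)$ inequality constraints are linear in $(x,|x|)$, where $x\in\R^{n'}$. Suppose that its coefficients are polynomials of bounded degree in some parameters. Then the condition that its optimal value is at most $0$ has a description of size $O(m^{n'+1})$.
\end{proposition}

\begin{proof}
By splitting $\R^{n'}$ into orthants, it suffices to treat an LP problem $\max\{c^Tx;\,Cx\leq b\}$. Its value is at most $0$ if and only if the system $Cx-x_0b\leq0$, $x_0>0$, $c^Tx>0$ has no solution. By Motzkin's theorem of the alternative, this means that the rows of
$$
\begin{pmatrix}C&-b\\0&-1\\-c^T&0\end{pmatrix}
$$
have a nonnegative linear dependence that involves at least one of the last two rows. The cone of nonnegative dependences is generated by dependences of minimal support. By Cramer's rule, their supports and signs are determined by the signs of the minors of this matrix. There are $O(m^{n'+1})$ minors, each of bounded degree.
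\end{proof}

In particular, $\of\leq0$ and $\uf^L\leq0$ have descriptions of size $O(m^{n+1})$ in terms of the data.

\paragraph{Worst case optimal value.}
For $I\subseteq\{1,\dots,m\}$, let $f_I(A,c)$ and $\uf_I$ refer to the problem that keeps only the constraints indexed by~$I$. By adding constraints $0\leq0$, we may assume that $m\geq q$.

\begin{proposition}\label{propHelly}
For a problem of type $(n,k)$, we have
$$
f(A,c)=\min_{|I|=q}f_I(A,c)\qquad\mbox{and}\qquad \uf=\min_{|I|=q}\uf_I.
$$
\end{proposition}

\begin{proof}
Clearly $f_I\geq f$. Fix a realization and the signs of $x_1,\dots,x_k$. The resulting LP problem has a subsystem of at most $n+1$ constraints with the same optimal value. This follows from Helly's theorem if it is infeasible, from a basic optimal dual solution if its value is finite, and trivially if it is unbounded. Let $I$ contain the constraints selected for all $2^k$ choices of signs. Then $f_I(A,c)=f(A,c)$. The second formula follows by taking the infimum over all realizations.
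\end{proof}

\begin{theorem}\label{thmUpper}
Fix a type $(n,k)$ and let $q=(n+1)2^k$.
\begin{enumerate}[(i)]
\item The condition $\uf\leq0$ has a description of size $O(m^q)$.
\item The set of worst case realizations has $O(m^q)$ connected components.
\item For rational data of encoding length $L$, the value $\uf$ is infinite or algebraic, and it can be computed exactly in time $O(m^qL^{O(1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
A subproblem with $q$ constraints has a bounded number of data. The conditions $f_I(A,c)\leq\tau$, $f_I(A,c)=-\infty$ and $\uf_I\leq\tau$ are first-order conditions on these data, on the realization of the subproblem, and on~$\tau$. Hence they have descriptions with integer coefficients that depend only on $(n,k)$.

(i) By Proposition~\ref{propHelly}, $\uf\leq0$ is the disjunction of the conditions $\uf_I\leq0$.

(ii) If $\uf=\infty$, the set is a box. Otherwise it is the union of the $\binom mq$ sets $\{(A,c);\,f_I(A,c)\leq\uf\}$. Each of them is the product of a box, which corresponds to the rows outside $I$, and a set with a description of bounded size in boundedly many variables. So each has $O(1)$ components.

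(iii) Substitute the data into the description of $\uf_I\leq\tau$. We obtain boundedly many polynomials in $\tau$ of bounded degree, with coefficients of length $O(L)$. The set they describe is empty, or $\R$, or a half-line whose endpoint $\uf_I$ is one of their roots. Thus each $\uf_I$ is found in polynomial time, and we take the smallest.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The construction}

\paragraph{Discrete choices from one interval.}
Proposition~\ref{propHelly} selects a basis in each orthant and tries all combinations. We show that these selections can really interact. The basic device is an interval coefficient that is read differently in two orthants.

\begin{example}\label{exGadget}
Consider the constraint $\eta\leq a\xi$ with $a\in[3,5]$. In the half-plane $\xi>0$, add the tangents $\eta\geq2z\xi-z^2$, $z\in\{3,4,5\}$, to the parabola $\eta=\xi^2$. The largest feasible $\xi$ is
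$$
\varphi(a)=\min_z\frac{z^2}{2z-a}=a+\min_z\frac{(z-a)^2}{2z-a}.
$$
Thus $\varphi(a)\geq a$, with equality exactly for $a\in\{3,4,5\}$. On the line $\xi=-1$, the largest feasible $\eta$ is $-a$.

Suppose that a second coefficient $p\in[3,5]$ is subtracted from the first value and added to the second. The larger of the two values is then $\max\{\varphi(a)-p,\ p-a\}$. This is nonnegative, and it vanishes exactly at the three points $a=p\in\{3,4,5\}$.
\end{example}

We will place $d$ copies of this device in each of $2^{k'-1}$ pairs of orthants, always reusing the same variables.

\paragraph{Unions of polytopes.}
The following is a version of the usual big-$M$ formulation of a disjunction.

\begin{proposition}\label{propUnion}
Let $R\geq1$. For each $s\in\{\pm1\}^k$, let $\cP_s=\{x\in\R^n;\,C^sx\leq b^s\}$, where the entries of $C^s$ and $b^s$ lie in $[-R,R]$. Suppose that all $x\in\cP_s$ satisfy $|x|\leq Re$ and $s_ix_i\geq1$ for $i\leq k$. Then $\bigcup_s\cP_s$ is the solution set of
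\begin{align*}
&-Re\leq x\leq Re,\qquad -|x_i|\leq-1\quad(i\leq k),\\
&C^sx-(n+1)R^2\sum_{i=1}^k\big(|x_i|-s_ix_i\big)\,e\leq b^s\quad(s\in\{\pm1\}^k).
\end{align*}
\end{proposition}

\begin{proof}
Every point of the union satisfies the first line. Let $x$ be any point that satisfies it. If $s$ is the sign vector of $(x_1,\dots,x_k)$, the sum vanishes and the inequalities for $s$ say that $x\in\cP_s$. For any other $s$, the sum is at least $2$. The inequalities for $s$ then hold, because the entries of $C^sx-b^s$ are at most $nR^2+R$.
\end{proof}

All absolute values in this system have nonpositive coefficients, as \eqref{avlp} requires.

\paragraph{Chains.}
Let $H$ be a positive integer. A \emph{chain} of length $r$ and height $H$ consists of nonempty finite lists $S_1,\dots,S_r$ of numbers in $[-H,H]$, and of fractions $\mu_1,\dots,\mu_r\in(0,1]$ with denominators at most~$H$. Each choice $a\in S_1\times\dots\times S_r$ determines
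\begin{align}\label{chain}
t_0=0,\qquad t_j=\mu_jt_{j-1}+a_j\quad(j=1,\dots,r).
\end{align}
Note that $|t_j|\leq rH$. The chain is \emph{solvable} if some choice gives $t_r=0$, and \emph{integral} if the lists consist of integers. When all $\mu_j$ equal $1$, solvability is the $r$-SUM problem. Appending steps with $\mu_j=1$ and $S_j=\{0\}$ does not affect solvability.

\begin{proposition}\label{propEmbed}
Let $n\geq11$ and $1\leq k\leq n$. Let a chain of length $r$ and height $H$ be given, and let $\bm{t}$ be $[0,0]$ or $[-rH,rH]$. There is an interval AVLP problem of type $(3d+7,k')$ with $\sum_j|S_j|+O(r)$ constraints and the following properties.
\begin{enumerate}[(i)]
\item The objective is a single variable, $\bm{b}$ and $\bm{D}$ are real, and each row of $\bm{A}$ has at most one entry that is not real. The constraints include real lower and upper bounds on all variables.
\item The optimal value is a finite, continuous and nonnegative function of $A\in\bm{A}$. Its zeros correspond bijectively to the vectors $a\in S_1\times\dots\times S_r$ with $t_r\in\bm{t}$.
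\item The data have absolute values $O(r^5H^4)$. As functions of the list entries, with everything else fixed, they are polynomials of degree at most two with integer coefficients.
\end{enumerate}
The constants in $O(\cdot)$ are absolute here. For an integral chain, the problem is constructed in time polynomial in $\sum_j|S_j|$ and $\log H$.
\end{proposition}

\begin{proof}
Put $G=2^{k'-1}$, $K=4rH$ and $R=4K^2$. Cut the chain into $G$ blocks of $d$ steps, and write the index $(g-1)d+i$ as $(g,i)$. Let $\Lambda_g(p,\alpha)$ be the result of running the steps of block $g$ from the initial value $p$ with inputs $\alpha\in\R^d$. This is a linear function of $(p,\alpha)$ with positive coefficients.

\emph{Variables.}
The variables are, in this order,
$$
v_0,\ v_1,\dots,v_{3d},\ u_0,\ u_1,\ w,\ h_1,\ h_2,\ y,
$$
and we maximize~$y$. Subscripts of $u$ are read modulo~$2$. Let $s^1,\dots,s^G$ be the vectors in $\{\pm1\}^{3d}$ whose entries after the first $k'-1$ are equal to~$1$. For $i=1,\dots,d$, abbreviate
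$$
\xi^g_i=s^g_iv_i,\qquad \eta^g_i=s^g_{d+i}v_{d+i},\qquad \zeta^g_i=s^g_{2d+i}v_{2d+i}.
$$

\emph{Real constraints.}
For $g\in\{1,\dots,G\}$ and $\sigma\in\{\pm1\}$, we define a polytope $\cP_{g,\sigma}$. In its definition we use the affine functions
$$
\alpha_i=\begin{cases}\xi_i^g-K&\mbox{if }\sigma=1,\\ \eta_i^g+K&\mbox{if }\sigma=-1,\end{cases}
\qquad \beta_0=u_{g-1},\qquad \beta_i=\zeta^g_i-\sigma K.
$$
With $i$ running over $1,\dots,d$, the polytope is given by
\begin{align*}
&v_0=\sigma,\quad w=(-1)^g\sigma,\quad h_1=g,\quad h_2=g^2,\quad -rH\leq u_0,u_1\leq rH,\\
&-H-1\leq\alpha_i\leq H+1,\quad \beta_i=\mu_{g,i}\beta_{i-1}+\alpha_i,\quad y=\beta_d+u_g,
\end{align*}
together with $\xi^g_i=-1$ if $\sigma=-1$, and with
\begin{align}\label{tangents}
1\leq\eta^g_i\leq R,\qquad \eta^g_i\geq2(K+z)\xi^g_i-(K+z)^2\quad(z\in S_{g,i})
\end{align}
if $\sigma=1$. The equations for $\beta_i$ and $y$ only determine $\zeta^g_i$ and $y$ from the other variables. They give
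\begin{align}\label{objective}
y=\Lambda_g(u_{g-1},\alpha)+u_g.
\end{align}

On $\cP_{g,\sigma}$ we have $|\beta_i|\leq rH+d(H+1)\leq3rH$. Consequently,
\begin{align}\label{ranges}
1\leq\sigma\xi^g_i\leq2K,\qquad 1\leq\sigma\eta^g_i\leq R,\qquad 1\leq\sigma\zeta^g_i\leq2K,
\end{align}
and all variables lie in $[-R,R]$. The first $k'$ variables have absolute values at least $1$, and their sign vector is $\sigma(1,s^g_1,\dots,s^g_{k'-1})$. Each vector in $\{\pm1\}^{k'}$ arises from exactly one pair $(g,\sigma)$. After clearing the denominators of $\mu_{g,i}$, all coefficients lie in $[-R,R]$. Proposition~\ref{propUnion} therefore provides real constraints whose solution set is $\bigcup_{g,\sigma}\cP_{g,\sigma}$.

\emph{Interval constraints.}
Put $\bm{a}_{g,i}=[-H,H]$, $\bm{p}_0=[0,0]$, $\bm{p}_G=\bm{t}$, and $\bm{p}_g=[-rH,rH]$ for $0<g<G$. Add the constraints
\begin{align}
\label{rowA}
\eta^g_i-(K+\bm{a}_{g,i})\,\xi^g_i&\leq2R\,\big(h_2-2gh_1+g^2\big)&&(1\leq g\leq G,\ 1\leq i\leq d),\\
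\label{rowP}
u_g+(-1)^g\bm{p}_g\,w&\leq2R\,\big(h_2-(2g+1)h_1+g(g+1)\big)&&(0\leq g\leq G).
\end{align}
Each of these intervals occurs in exactly one matrix entry. Hence the realizations correspond bijectively to the pairs $(a,p)$ with $a_{g,i}\in\bm{a}_{g,i}$ and $p_g\in\bm{p}_g$. The number of constraints, properties (i) and (iii), and the running time are clear from the construction.

\emph{The optimal value.}
On $\cP_{g',\sigma}$, the right-hand sides of \eqref{rowA} and \eqref{rowP} equal $2R(g'-g)^2$ and $2R(g'-g)(g'-g-1)$, respectively. Each is either zero or at least $2R$. The left-hand sides are at most $2R$, by \eqref{ranges} and the bounds on $u_0,u_1$. So only the constraints with zero right-hand side matter. On $\cP_{g,\sigma}$, these are
\begin{align}\label{active}
\eta^g_i\leq(K+a_{g,i})\,\xi^g_i\quad(1\leq i\leq d),\qquad u_{g-1}\leq\sigma p_{g-1},\qquad u_g\leq-\sigma p_g.
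\end{align}
The quantities $u_0,u_1,\alpha_1,\dots,\alpha_d$ can be chosen independently of each other, and \eqref{objective} increases in each of them. We therefore maximize them separately. The two bounds on $u_{g-1}$ and $u_g$ in \eqref{active} lie in $[-rH,rH]$, so they are attained.

Let $\sigma=-1$. Then $\xi^g_i=-1$, and the first inequality in \eqref{active} reads $\alpha_i\leq-a_{g,i}$. Writing $a_g=(a_{g,1},\dots,a_{g,d})$, the maximum of $y$ is
$$
F_g^-=p_g-\Lambda_g(p_{g-1},a_g).
$$

Let $\sigma=1$. Since $(K+a_{g,i})\xi^g_i$ always lies in $[1,R]$, a value $\eta^g_i$ satisfying \eqref{tangents} and \eqref{active} exists if and only if
$$
(K+2z-a_{g,i})\,\xi^g_i\leq(K+z)^2\qquad\mbox{for all }z\in S_{g,i}.
$$
The coefficient on the left is positive because $K\geq4H$. We use the identity $(K+z)^2=(K+a)(K+2z-a)+(z-a)^2$ with $a=a_{g,i}$. It shows that the largest feasible $\alpha_i$ is
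$$
\varphi_{g,i}=\min\Big\{H+1,\ \ a_{g,i}+\min_{z\in S_{g,i}}\frac{(z-a_{g,i})^2}{K+2z-a_{g,i}}\Big\}.
$$
This is a continuous function of $a_{g,i}$. It satisfies $\varphi_{g,i}\geq a_{g,i}$, with equality if and only if $a_{g,i}\in S_{g,i}$. The maximum of $y$ is
$$
F^+_g=\Lambda_g(p_{g-1},\varphi_g)-p_g.
$$

The optimal value of the realization is $\max_g\max\{F^+_g,F^-_g\}$, which is finite and continuous. It is nonnegative because
$$
F^+_g+F^-_g=\Lambda_g(0,\varphi_g-a_g)\geq0.
$$
It is zero if and only if $\varphi_g=a_g$ and $p_g=\Lambda_g(p_{g-1},a_g)$ for all~$g$. This says that $a\in S_1\times\dots\times S_r$ and that $p_g=t_{gd}$ in \eqref{chain}. For a given such $a$, these values $p_g$ lie in their intervals if and only if $t_r\in\bm{t}$. This proves (ii).
\end{proof}

Since $3d+7\leq n-1$ and $k'\leq k$, adding zero columns turns this problem into one of type $(n,k)$. Adding constraints $0\leq0$ raises $m$ to any desired value.

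%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unconditional lower bounds}

\paragraph{Size of a closed form.}
We combine the construction with a standard observation: every hyperplane in the boundary of a set must divide one of the polynomials that describe the set.

\begin{theorem}\label{thmSize}
Fix $n\geq11$ and $1\leq k\leq n$. Every description of the condition $\uf\leq0$ that is valid for all problems of type $(n,k)$ with $m$ constraints has size $\Omega(m^r)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{propEmbed} with $H=1$, $\mu_j=1$, $\bm{t}=[0,0]$ and lists $S_j=(z_{j,1},\dots,z_{j,\ell})$, where $z$ ranges over the open cube $(-1,1)^{r\ell}$. With $m$ constraints, we can take $\ell=m/r-O(1)$. By (ii) and compactness of $\bm{A}$, we have $\uf\leq0$ if and only if $z$ lies on one of the $\ell^r$ distinct hyperplanes
\begin{align}\label{hyper}
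z_{1,i_1}+\dots+z_{r,i_r}=0,\qquad i_1,\dots,i_r\in\{1,\dots,\ell\}.
\end{align}

Substitute the data, as polynomials in $z$, into a given description. Let $Q$ be the product of the resulting polynomials that are not identically zero. By (iii), $\deg Q$ is at most twice the size of the description.

Near a point of the cube where $Q\neq0$, all the polynomials have constant signs, so the truth value of $\uf\leq0$ is constant. It must be false there, since a finite union of hyperplanes has empty interior. Hence $Q$ vanishes on the intersection of each hyperplane \eqref{hyper} with the cube, and therefore on the whole hyperplane. So each of the $\ell^r$ linear forms divides $Q$, and $\deg Q\geq\ell^r$.
\end{proof}

\begin{corollary}\label{corFormula}
Fix $n\geq11$, $1\leq k\leq n$ and $n'$. Suppose that, for problems of type $(n,k)$ with $m$ constraints, $\uf$ is expressed by minima and maxima of the optimal values of $N(m)$ auxiliary problems. Suppose that these are as in Proposition~\ref{propLp}, with $n'$ variables and with the data as parameters. Then $N(m)=\Omega(m^{r-n'-1})$.
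\end{corollary}

\begin{proof}
The condition $\uf\leq0$ is a Boolean combination of $N(m)$ conditions, each with a description of size $O(m^{n'+1})$. Apply Theorem~\ref{thmSize}.
\end{proof}

For $k=n$ large, even $m^{O(n)}$ auxiliary problems, for instance one for each orthant and basis, cannot express $\uf$ in this way unless some of them have $\Omega(n2^n)$ variables.

\paragraph{Worst case realizations.}
The same construction gives many isolated minimizers.

\begin{theorem}\label{thmCount}
Fix $n\geq11$ and $1\leq k\leq n$. For all large $m$, there is a problem of type $(n,k)$ with $m$ constraints whose set of worst case realizations is finite and has $\Omega(m^r)$ elements. Its optimal value is a finite and continuous function of the realization.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{propEmbed} with $H=\ell$, $S_j=\{1,\dots,\ell\}$, $\mu_j=1$ and $\bm{t}=[-rH,rH]$, where $\ell=m/r-O(1)$. Every choice $a$ satisfies $t_r\in\bm{t}$. Thus $\uf=0$, and it is attained by exactly $\ell^r$ realizations.
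\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computational complexity}

\paragraph{A gap between zero and one.}
For an unsolvable chain, the value $\uf$ in Proposition~\ref{propEmbed} is positive, but it may be very small. One more variable raises it to~$1$.

\begin{proposition}\label{propGap}
Let $n\geq11$ and $1\leq k\leq n$. An integral chain of length $r$ and height $H$ can be transformed in polynomial time into a problem of type $(n,k)$ such that every realization has optimal value $0$ or $1$, and $\uf=0$ if and only if the chain is solvable. The problem has $\sum_j|S_j|+O(r)$ constraints and integer data of absolute value $O(r^5H^4)$, with absolute constants. Moreover, $\bm{b},\bm{c},\bm{D}$ are real, and each row of $\bm{A}$ has at most one entry that is not real.
\end{proposition}

\begin{proof}
Take the problem of Proposition~\ref{propEmbed} with $\bm{t}=[0,0]$. Add a variable $x_0$, placed last, and consider
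$$
\max\ c^Tx\st \bm{A}x-D|x|-x_0b\leq0,\ \ x_0\geq0,\ \ c^Tx\leq1.
$$
There are $3d+8\leq n$ variables. The origin is always feasible. If $x_0=0$, the bounds on the variables force $x=0$. If $x_0>0$, the first group of constraints says that $x/x_0$ is feasible for the original realization. Hence the new optimal value is $0$ if the original one is $0$, and it is $1$ if the original one is positive.
\end{proof}

\begin{corollary}\label{corNp}
For data encoded in binary, it is NP-hard to distinguish $\uf=0$ from $\uf=1$ even for problems with $n\leq\log_2m$.
\end{corollary}

\begin{proof}
Consider an instance $z_1,\dots,z_N$ of the NP-complete partition problem~\cite{GarJoh1979}. It is equivalent to the chain with $S_j=\{-z_j,z_j\}$ and $\mu_j=1$. Take $k=n=\lceil\log_2N\rceil+14$. Then $N\leq r\leq n2^n$ by \eqref{param} and \eqref{rbound}, and $2^n\leq2^{15}N$. Extend the chain to length $r$, apply Proposition~\ref{propGap}, and add constraints $0\leq0$ until $m\geq2^n$.
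\end{proof}

In this range, $\of$, $\uf^L$ and the optimal value of any given rational realization are all computable in polynomial time.

\paragraph{Chains of small height are hard.}
The next reduction uses the multipliers $\mu_j$ to generate large weights from small numbers.

\begin{proposition}\label{propChain}
Fix $\ell\geq1$. Given a graph with $N$ vertices and maximum degree at most four, one can construct an integral chain of length $3\ell$ that is solvable if and only if the graph is 3-colorable. Both the height and the running time are $O(2^{51N/\ell})$, where the multiplicative constant depends only on~$\ell$.
\end{proposition}

\begin{proof}
\emph{Step 1: Rows and columns.}
Partition the vertices into sets $V_0,\dots,V_{\ell-1}$ of size at most $\lceil N/\ell\rceil$. Partition the edges into sets $E_0,\dots,E_{\ell-1}$ so that, for all $i\leq i'$, the edges joining $V_i$ and $V_{i'}$ are distributed as evenly as possible. At most $4|V_i|/\ell+\ell$ edges of $E_j$ meet~$V_i$. Hence the set $V_{ij}$ of vertices in $V_i$ incident with an edge of $E_j$ has at most $8N/\ell^2+2\ell+8$ elements. Encode the maps $V_{ij}\to\{1,2,3\}$ injectively by integers in $[0,T)$, where $T=O(3^{8N/\ell^2})$ is an integer.

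Consider $\ell\times\ell$ matrices with such codes as entries, indexed from $0$. Call row $i$ \emph{admissible} if its entries encode the restrictions of one map $V_i\to\{1,2,3\}$. Call column $j$ \emph{admissible} if its entries together encode a coloring in which each edge of $E_j$ has ends of different colors. The graph is 3-colorable if and only if some matrix has all rows and columns admissible. Indeed, a proper coloring gives such a matrix. Conversely, the rows give a coloring of all vertices, and the columns show that it is proper. If some column has no admissible value, we output a trivial unsolvable chain.

\emph{Step 2: Coefficients and values.}
Let $U$ be a matrix with admissible rows and $W$ a matrix with admissible columns. We need to test whether $U=W$. Treat entries with indices out of range as zero, and for $|\nu|<\ell$ put
$$
U_\nu(X)=\sum_{i=0}^{\ell-1}U_{i,i+\nu}X^i,\qquad W_\nu(X)=\sum_{i=0}^{\ell-1}W_{i-\nu,i}X^i.
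$$
Then $X^\nu U_\nu(X)=\sum_iU_{i-\nu,i}X^i$ is a polynomial of degree less than $\ell$, also for negative~$\nu$. So $U=W$ if and only if
\begin{align}\label{test}
W_\nu(-j)=(-j)^\nu\,U_\nu(-j)\qquad\mbox{for all }|\nu|<\ell\mbox{ and }j=1,\dots,\ell.
\end{align}

Collect the $4\ell-2$ polynomials $U_\nu,W_\nu$ into a vector $\sum_{i<\ell}\pi_iX^i$. The coefficient $\pi_i\in\Z^{4\ell-2}$ consists of row $i$ of $U$, column $i$ of $W$, and zeros. Thus the coefficients can be chosen independently, each from a set $\Pi_i$ of admissible vectors. The value of the vector at $-j$ has entries of absolute value at most $T'=\ell^\ell T$. Let $\Theta_j$ be the set of vectors in $\{-T',\dots,T'\}^{4\ell-2}$ whose entries satisfy the relations \eqref{test} for this~$j$. The graph is 3-colorable if and only if there are $\pi_i\in\Pi_i$ with $\sum_i\pi_i(-j)^i\in\Theta_j$ for all~$j$.

Pack vectors into integers by $\langle\theta\rangle=\sum_{t=0}^{4\ell-3}\theta_t(2T'+1)^t$. This map is linear. On $\{-T',\dots,T'\}^{4\ell-2}$ it is injective, and its absolute value is at most
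$$
Z=(2T'+1)^{4\ell}=O(3^{32N/\ell}).
$$
Therefore the graph is 3-colorable if and only if there are integers $a_i\in\langle\Pi_i\rangle$ and $a'_j\in\langle\Theta_j\rangle$ with
\begin{align}\label{values}
\sum_{i=0}^{\ell-1}a_i(-j)^i=a'_j\qquad(j=1,\dots,\ell).
\end{align}

\emph{Step 3: One equation.}
For $j=1,\dots,\ell$, put
$$
\omega_j(X)=\prod_{1\leq l\leq\ell,\ l\neq j}(X+l),\qquad
\kappa_j=\frac{(\ell-1)!}{\omega_j(-j)}=(-1)^{j-1}\binom{\ell-1}{j-1}.
$$
By Lagrange interpolation, \eqref{values} holds if and only if the integer polynomial
$$
Q(X)=(\ell-1)!\sum_{i=0}^{\ell-1}a_iX^i-\sum_{j=1}^{\ell}\kappa_ja'_j\,\omega_j(X)
$$
is identically zero. Its coefficients have absolute values less than
$$
Y=1+\Big((\ell-1)!+\sum_{j=1}^\ell|\kappa_j|\,\omega_j(1)\Big)Z=O(Z).
$$
If $Q$ were nonzero and $Q(Y)=0$, its lowest nonzero coefficient would be divisible by $Y$, which is impossible. Hence \eqref{values} is equivalent to $Q(Y)=0$.

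The number $Q(Y)$ is a weighted sum of one element from each of the following $3\ell$ lists:
$$
\begin{array}{lll}
\mbox{list}&\mbox{weight}&\mbox{order}\\[2pt]
(\ell-1)!\,\langle\Pi_i\rangle\quad&Y^i&i=0,\dots,\ell-1,\\[2pt]
\{0\}&Y^{\ell-1-i}(Y+1)\cdots(Y+i)\quad&i=0,\dots,\ell-1,\\[2pt]
-\kappa_j\langle\Theta_j\rangle&\omega_j(Y)&j=\ell,\dots,1.
\end{array}
$$
The middle group only serves to pass gradually from $Y^{\ell-1}$ to $\omega_\ell(Y)$. Denote the weights, in this order, by $\lambda_1,\dots,\lambda_{3\ell}$, and put $\mu_1=1$ and $\mu_t=\lambda_{t-1}/\lambda_t$ for $t\geq2$. Each $\mu_t$ has one of the forms
$$
1,\qquad\frac1Y,\qquad\frac{Y}{Y+i},\qquad\frac{Y+i}{Y+i+1}\qquad(1\leq i<\ell).
$$
So we have an integral chain of height $Y+\ell$, and the recurrence \eqref{chain} ends with $Q(Y)/\lambda_{3\ell}$. The chain is solvable if and only if the graph is 3-colorable.

All the lists are obtained by enumerating $O(3^{32N/\ell})$ candidates, each in time polynomial in~$N$. Since $3^{32}<2^{51}$, the stated bounds follow.
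\end{proof}

\paragraph{The optimal exponent.}
We can now show that Theorem~\ref{thmUpper}(iii) is tight under ETH.

\begin{theorem}\label{thmEth}
Assume ETH. There are constants $\varepsilon>0$ and $n_0$ such that the following holds for all $n\geq n_0$ and $1\leq k\leq n$. No algorithm distinguishes $\uf=0$ from $\uf=1$ in time
$$
O\big(m^{\varepsilon n2^k}\big)
$$
for problems of type $(n,k)$ with $m$ constraints and integer data of absolute value at most~$m$. This remains true if $\bm{b},\bm{c},\bm{D}$ are real, each row of $\bm{A}$ has at most one entry that is not real, and every realization has optimal value $0$ or~$1$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the constant for 3-colorability from the preliminaries. Fix $(n,k)$ and put $\ell=\lfloor r/3\rfloor$. By \eqref{rbound}, we have $\ell\geq2^{-16}n2^k$ if $n_0$ is large enough.

Given a graph with $N$ vertices and maximum degree at most four, construct the chain of Proposition~\ref{propChain}. Its height is $H=O(2^{51N/\ell})$, and each list has at most $2H+1$ entries. Extend it to length $r$ and apply Proposition~\ref{propGap}. Then add constraints $0\leq0$ until $m$ bounds the absolute values of the data. We obtain a problem of the required kind with
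$$
m=O(H^4)=O(2^{204N/\ell}),
$$
and $\uf=0$ if and only if the graph is 3-colorable.

The whole construction takes time $O(2^{CN/\ell})$ for an absolute constant~$C$. Choose $n_0$ so large that $C/\ell\leq\gamma$, and put $\varepsilon=2^{-16}\gamma/204$. Then $m^{\varepsilon n2^k}=O(2^{\gamma N})$. An algorithm as in the statement would thus decide 3-colorability in time $O(2^{\gamma N})$, contrary to ETH.
\end{proof}

Adding the constraint $c^Tx\geq1$ shows that the same bound applies to deciding whether all realizations are feasible. The theorem also complements Corollary~\ref{corFormula}, since it covers auxiliary problems with many variables, chosen adaptively.

\begin{corollary}\label{corOracle}
Assume ETH, and let $F$ be any function. No algorithm computes $\uf$ in time $F(n)\,L^{o(n2^n)}$, where $L$ is the encoding length of the data. This holds even if the algorithm has an oracle for AVLP problems with rational coefficients and at most $F(n)$ variables in absolute values.
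\end{corollary}

\begin{proof}
The length of a query is at most the running time, and the query can be answered by solving $2^{F(n)}$ LP problems. So for fixed $n$, we can remove the oracle at the cost of an absolute constant factor in the exponent. The problems in Theorem~\ref{thmEth} have $L=O(m\log m)$, and a large $n$ with $k=n$ gives a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For the best case optimal value and for the bound $\uf^L$, the orthants can be treated one at a time, and their number only multiplies the work. For the worst case optimal value, one realization has to be bad in all orthants at once, and their number moves into the exponent. We determined this exponent to be $\Theta(n2^k)$ for $k\geq1$. For the size of a description and for the number of components of the set of worst case realizations, this holds unconditionally when $n\geq11$. For the running time, it holds under ETH when $n$ is large.

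Our results do not exclude a compact formula whose auxiliary problems have a number of absolute values that grows with $m$, and they do not address the basis stable case. Two further questions remain. First, what is the right constant in the exponent of the description size? For $k\leq n-9$, our bounds differ by a factor that tends to~$6$. Second, our construction has intervals in about $n/3$ columns of $\bm{A}$. Does the exponent drop when the number of such columns is bounded?

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
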